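# EXACT MITTAG–LEFFLER RATE OF AN ADAPTIVE FRACTIONAL ALGORITHM FOR DISTRIBUTED CONVEX OPTIMIZATION OVER UNBALANCED DIGRAPHS

Claude

*Autonomous unpublished manuscript*

Peng, Wei, Zhou and Yue proposed an adaptive nabla fractional algorithm for fixed weight-balanced digraphs and stated an error bound of order $k^{-\alpha/2}$. This paper gives an explicit algorithm of any order $\alpha\in(0,1)$ that needs no spanning tree and no network or smoothness constant. The digraphs are uniformly jointly strongly connected and carry column-stochastic weights. The local costs may be nonconvex, provided that their gradients are locally Lipschitz and their sum is convex and has a minimizer. Under these assumptions the gains settle after finitely many restarts, and all agents converge to the minimizer nearest to their mean initial value. The global gradient, divided by a Mittag–Leffler function, converges to an explicit vector. Unless the mean initial value is optimal, the gradient therefore has exact order $k^{-\alpha}$, and so does the error if the Hessian at the limit is positive definite. An analogous law is proved for resource allocation with closed convex costs whenever a KKT point exists.

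**Keywords:** distributed optimization, nabla fractional calculus, unbalanced digraphs, adaptive gains, resource allocation

**Classification:** 26A33, 39A30, 90C25, 93A14

## 1. INTRODUCTION

In distributed optimization, agents minimize a sum of private costs by exchanging messages with their neighbors. An algorithm is called fully distributed when its parameters can be chosen without global information about the network or the costs.

Among integer-order methods, push-sum and gradient tracking handle time-varying digraphs [5, 13, 14], with step sizes that vanish or depend on global constants. Adaptive continuous-time methods avoid such constants on fixed digraphs and converge asymptotically [18, 19]. The discrete-time method in [2] adapts its step sizes for locally smooth convex costs on undirected graphs. For coupled constraints, [9] obtains an $O(1/k)$ dual rate with strongly convex costs and doubly stochastic time-varying weights.

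Fractional dynamics were analyzed for convex optimization in [11], and nabla fractional distributed algorithms were developed in [8, 20]. The method in [12] adds a finite power-law memory to an integer-order recursion with tuned parameters. The closest work is that of Peng, Wei, Zhou and Yue [15], who removed the need for global Laplacian information by adapting gains along a directed spanning tree. Their Theorem 3.2 concerns a strictly convex global cost on a fixed, strongly connected, weight-balanced digraph. It asserts a Mittag–Leffler bound on the squared error, that is, an error $O(k^{-\alpha/2})$. Their scheme is implicit, so each step requires solving a nonlinear system over the whole network. Unbalanced digraphs and a weaker dependence on the tree are left as future work.

This paper treats both questions and determines the true rate. Its contributions are as follows.

i) An explicit, fully distributed fractional algorithm is given, with one exchange of messages and one gradient evaluation per step. It converges over unbalanced, uniformly jointly strongly connected digraphs with column-stochastic weights. The local gradients must be locally Lipschitz, and only the sum of the costs must be convex and have a minimizer.

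ii) Under the same assumptions, the upper bound is replaced by an exact Mittag–Leffler law for the gradient (Theorem 3.2). With a positive definite Hessian at the limit, the error exponent improves from $\alpha/2$ to $\alpha$, which is optimal. A law for the gradient is the appropriate general statement, since the distance bound of [15] fails under strict convexity alone (Example 4.1).

iii) A corresponding law is proved for resource allocation with closed convex costs and a KKT point (Theorem 3.4). The hypothesis of [15, Theorem 3.4] admits only quadratic costs with a common Hessian.

To our knowledge, no exact law of this kind has been obtained for a distributed fractional algorithm. Several ingredients are borrowed. The trackers come from [5, 13, 14]. Switching a gain when a test fails is classical [6], and agreeing on a step size by extremal consensus is used in [2]. Lemma 2.5 adapts the modulus-of-continuity method of [10] and the lower bounds for nonlocal operators of [4]. The fractional memory selects the limit as the anchor does in Halpern's iteration [7]. Decay rates for centralized fractional equations and their discretizations are studied in [3, 16].

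Section 2 contains the preliminaries, Section 3 the algorithms and their analysis, and Section 4 two examples. Section 5 concludes.

## 2. PRELIMINARIES

### 2.1. Notation

Fix $0<\alpha<\gamma<1$, for instance $\gamma=(1+\alpha)/2$, and put $c_\alpha=1/\Gamma(1-\alpha)$. All spaces are Euclidean. Write $\delta u(k)=u(k)-u(k-1)$, and let $\operatorname{proj}_S$ be the projection onto $S$. For $r=\mathrm{col}(r_1,\dots,r_N)$ with $N\ge2$, put $\bar r=\frac1N\sum_i r_i$ and $\Pi r=1_N\otimes\bar r$.

A set-valued map $T$ is monotone if $\langle t-t',u-u'\rangle\ge0$ whenever $t\in T(u)$ and $t'\in T(u')$. The following facts are standard [1]. A maximal monotone operator has a closed graph and a closed convex zero set. Adding an everywhere defined continuous monotone map preserves maximal monotonicity. The subdifferential of a proper closed convex function is maximal monotone.

### 2.2. Graph theory

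At step $k\ge1$ the agents communicate over a digraph $\mathcal G(k)$ with a nonnegative weight matrix $W(k)=(w_{ij}(k))$. Here $w_{ij}(k)>0$ exactly when $i=j$ or $j$ sends to $i$. The sequence is called *admissible* if, for some $\eta>0$ and some integer $B\ge1$:

- every column of $W(k)$ sums to one;
- every positive entry is at least $\eta$;
- the union of any $B$ consecutive digraphs is strongly connected.

Put $\tau=NB$. Information held by one agent reaches at least one new agent every $B$ steps until all have it. Hence every product of $\tau$ consecutive matrices has all entries at least $\eta^\tau$.

The push-sum tracker of local signals $r_i(k)$ is $\mathcal P_i[r](k)=p_i(k)/v_i(k)$, where $v_i(0)=1$, $p_i(0)=r_i(0)$ and

$$v_i(k)=\sum_j w_{ij}(k)v_j(k-1),\qquad p_i(k)=\sum_j w_{ij}(k)p_j(k-1)+\delta r_i(k).\tag{1}$$

### 2.3. Nabla fractional calculus

**Definition 2.1.** (see [17]) The Caputo difference with lower terminal $a$ is

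$${}^{\rm C}_a\nabla^\alpha_k u(k)=\sum_{j=0}^{k-a-1}\rho_j\,\delta u(k-j),\qquad \rho_j=\prod_{l=1}^j\Big(1-\frac\alpha l\Big).$$

For $a=0$ write $Du(k)$, and set $u(k)=u(0)$ for $k<0$. The numbers $\omega_j=\rho_{j-1}-\rho_j=\alpha\rho_{j-1}/j$ are positive and decreasing, and $\sum_{j\ge k}\omega_j=\rho_{k-1}$. Summation by parts gives

$$Du(k)=\sum_{j\ge1}\omega_j\big(u(k)-u(k-j)\big).\tag{2}$$

Since $(1+1/k)^\alpha(1-\alpha/k)<1$, the sequence $k^\alpha\rho_{k-1}$ decreases from $1$ to its limit $c_\alpha$. Thus

$$c_\alpha k^{-\alpha}\le\rho_{k-1}\le k^{-\alpha},\qquad \omega_j\le j^{-1-\alpha}.\tag{3}$$

**Definition 2.2.** For $\theta>0$, the Mittag–Leffler function $\mathcal F_{\alpha,1}(-\theta,k,0)$ is the solution of $D\phi(k)=-\theta\phi(k)$ with $\phi(0)=1$.

**Lemma 2.3.** Every real sequence $\psi$ satisfies

$$\limsup_{k\to\infty}\big(\psi(k)-\psi(0)\big)\le\limsup_{k\to\infty}\frac{D\psi(k)}{\rho_{k-1}}.$$

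*Proof.* The Taylor coefficients $\sigma_j$ of $(1-t)^{-\alpha}$ are positive and tend to zero, and the $\rho_j$ are those of $(1-t)^{\alpha-1}$. Multiplying generating functions gives

$$\psi(k)-\psi(0)=\sum_{l=1}^k\sigma_{k-l}D\psi(l),\qquad \sum_{l=1}^k\sigma_{k-l}\rho_{l-1}=1.$$

So $\psi(k)-\psi(0)$ is an average of the numbers $D\psi(l)/\rho_{l-1}$, in which the weight of each fixed $l$ tends to zero. □

### 2.4. Technical lemmas

The first lemma is a variant of the perturbed push-sum estimate of [13].

**Lemma 2.4.** Let the matrices in (1) come from an admissible sequence, except that for $k\le\tau$ some columns may be replaced by the corresponding columns of the identity. If $\|r(0)\|\le R$ and $\|\delta r(k)\|\le Rk^{-\gamma}$ for $1\le k\le K$, then

$$\|\mathcal P[r](k)-\Pi r(k)\|\le CR(k+1)^{-\gamma},\qquad 0\le k\le K,$$

where $C$ depends only on $N,B,\eta,\gamma$.

*Proof.* A product of $2\tau$ consecutive matrices has all entries at least $\beta=\eta^{2\tau}$, because its $\tau$ latest factors are unmodified and all diagonal entries are at least $\eta$. Together with $\sum_iv_i=N$, this gives $\beta\le v_i(k)\le N$.

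The vectors $\zeta_i=p_i-v_i\bar r$ sum to zero and satisfy

$$\zeta_i(k)=\sum_jw_{ij}(k)\zeta_j(k-1)+\delta r_i(k)-v_i(k)\,\delta\bar r(k).$$

The input terms also sum to zero. On zero-sum vectors, a column-stochastic matrix does not increase $\sum_i\|\zeta_i\|$. A product of $2\tau$ matrices contracts this norm by the factor $1-\beta$, as one sees by subtracting $\beta$ from each entry. Hence

$$\|\zeta(k)\|\le CR\sum_{j=0}^k(1-\beta)^{\lfloor (k-j)/(2\tau)\rfloor}(j+1)^{-\gamma}.$$

The claim follows from $k+1\le(j+1)(k-j+1)$ and $\mathcal P_i[r]-\bar r=\zeta_i/v_i$. □

By Lemma 2.4, increments of order $k^{-\gamma}$ produce network errors of order $k^{-\gamma}$. The next lemma proves the reverse implication, which will close the loop.

**Lemma 2.5.** Let $T$ be monotone with $0\in T(u^*)$, and suppose that

$$Du(k)+T(u(k))\ni e(k),\qquad \|e(k)\|\le\varepsilon k^{-\gamma},\qquad 1\le k\le K.\tag{4}$$

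Then, with $C_0$ depending only on $\alpha$ and $\gamma$,

$$\|u(k)-u(k-m)\|\le C_0\big(\|u(0)-u^*\|+\varepsilon\big)(m/k)^\gamma,\qquad 1\le k\le K,\ m\ge1.\tag{5}$$

*Proof.* The first step is to bound $u$. Let $r_0=\|u(0)-u^*\|$ and $r=\max_{0\le k\le K}\|u(k)-u^*\|$. Suppose that $r>r_0$ is attained at $k$, and put $\xi=(u(k)-u^*)/r$. Monotonicity gives $\langle\xi,Du(k)\rangle\le\varepsilon k^{-\gamma}$. In (2), each $\langle\xi,u(k)-u(k-j)\rangle$ is nonnegative, and it is at least $r-r_0$ for $j\ge k$. So $\rho_{k-1}(r-r_0)\le\varepsilon k^{-\gamma}$. By (3), in all cases $r\le r_0+\varepsilon/c_\alpha$.

Next choose an integer $q$ with $q^{1-\gamma}\ge4$, and set

$$C_1=\frac4{1-\gamma},\qquad C_2=\frac{\alpha c_\alpha}{4q^{\alpha}},\qquad \kappa=\min\Big\{\frac12,\Big(\frac{C_2}{C_1}\Big)^{1/\alpha}\Big\}.$$

Let $M$ be the maximum of $(k/m)^\gamma\|u(k)-u(k-m)\|$ over $1\le m\le k\le K$. Since $u$ is constant for nonpositive times, $M$ bounds this quantity for $m>k$ as well. Assume $M>0$, and fix a maximizing pair $(k,m)$.

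If $m\ge\kappa k$, then $M\le2\kappa^{-\gamma}r$ and (5) follows. So let $m<\kappa k$, and put

$$z(l)=u(l)-u(l-m),\qquad V=\|z(k)\|=M(m/k)^\gamma,\qquad \xi=z(k)/V.$$

By (2), $Dz(k)=Du(k)-Du(k-m)$. Since $k-m\ge k/2$, monotonicity applied at the times $k$ and $k-m$ gives

$$\langle\xi,Dz(k)\rangle\le\|e(k)\|+\|e(k-m)\|\le3\varepsilon k^{-\gamma}.\tag{6}$$

To bound the left side from below, define $\phi_j=V(1-j/k)^{-\gamma}$ for $1\le j<k$ and $\phi_j=V$ for $j\ge k$. Then $\phi_j\ge V$ and $\phi_j\ge\|z(k-j)\|$, and

$$\langle\xi,Dz(k)\rangle=\sum_{j\ge1}\omega_j\big(\phi_j-\langle\xi,z(k-j)\rangle\big)-\sum_{j=1}^{k-1}\omega_j(\phi_j-V).\tag{7}$$

For $0<t<1$ one has $(1-t)^{-\gamma}-1\le t(1-t)^{-\gamma}$ and $t^{-\alpha}(1-t)^{-\gamma}\le2t^{-\alpha}+2(1-t)^{-\gamma}$. With (3), the second sum in (7) is therefore at most

$$Vk^{-\alpha}\,\frac1k\sum_{j=1}^{k-1}(j/k)^{-\alpha}(1-j/k)^{-\gamma}\le C_1Vk^{-\alpha}\le C_2Vm^{-\alpha}.$$

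The first sum in (7) has nonnegative terms, and we keep those with $j\le J=qm$. By telescoping,

$$\sum_{j=1}^Jz(k-j)=\sum_{j=1}^m\big(u(k-j)-u(k-j-J)\big).$$

As $k-j\ge k/2$ on the right, this vector has norm at most $2mM(J/k)^\gamma=2q^{\gamma-1}JV\le JV/2$. Since $\omega_j$ decreases, the first sum in (7) is at least

$$\omega_J\big(JV-JV/2\big)=\tfrac12\alpha\rho_{J-1}V\ge2C_2Vm^{-\alpha}.$$

Thus (6) and (7) give $3\varepsilon k^{-\gamma}\ge C_2Vm^{-\alpha}=C_2Mm^{\gamma-\alpha}k^{-\gamma}$. Hence $M\le3\varepsilon/C_2$, which proves (5). □

**Lemma 2.6.** Let $T$ be maximal monotone with zero set $Z\ne\emptyset$, and let (4) hold for all $k\ge1$. Then

$$u(k)\to u^\dagger=\operatorname{proj}_Zu(0),\qquad k^\alpha Du(k)\to c_\alpha\big(u^\dagger-u(0)\big).$$

*Proof.* By Lemma 2.5, $\|u(k)-u(k-j)\|\le M(j/k)^\gamma$ for some $M$, and $u$ is bounded. Write

$$Du(k)=\rho_{k-1}\big(u(k)-u(0)\big)+S(k),\qquad S(k)=\sum_{j=1}^{k-1}\omega_j\big(u(k)-u(k-j)\big).\tag{8}$$

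By (3), $\|S(k)\|\le Mk^{-\alpha}/(\gamma-\alpha)$. So $e(k)-Du(k)\to0$, and every cluster point of $u$ lies in $Z$.

Put $\psi(k)=\|u(k)-u^\dagger\|^2$. The last observation gives $\liminf\|u(k)-u(0)\|^2\ge\psi(0)$. From (2) and monotonicity,

$$\begin{aligned}D\psi(k)&=2\langle u(k)-u^\dagger,Du(k)\rangle-\sum_{j\ge1}\omega_j\|u(k)-u(k-j)\|^2\\&\le O(k^{-\gamma})-\rho_{k-1}\|u(k)-u(0)\|^2.\end{aligned}$$

Hence $\limsup D\psi(k)/\rho_{k-1}\le-\psi(0)$, and Lemma 2.3 yields $\psi(k)\to0$.

It remains to show that $k^\alpha S(k)\to0$. Fix $\kappa\in(0,1/2)$ and split the sum into three parts.

- The terms with $j\le\kappa k$ contribute at most $M\kappa^{\gamma-\alpha}/(\gamma-\alpha)$.
- The terms with $j\ge(1-\kappa)k$ contribute at most $4M\kappa$.
- The others contribute at most $\kappa^{-1-\alpha}\max_{\kappa k\le l\le k}\|u(k)-u(l)\|$, which tends to zero.

Let $k\to\infty$ and then $\kappa\to0$, and use (8). □

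In particular, the choice $T(u)=\theta u$ gives

$$\mathcal F_{\alpha,1}(-\theta,k,0)\sim c_\alpha\theta^{-1}k^{-\alpha}.\tag{9}$$

The last lemma covers all algorithms of this paper. Let $A(u)=A_1(u_1)\times\dots\times A_N(u_N)$ with each $A_i$ maximal monotone. Let $G$ be monotone and locally Lipschitz on the whole space, and suppose that the zero set $Z$ of $A+G$ is nonempty. Fix $u^0$, an element $s^0\in A(u^0)$, and a function $E:[0,\infty)\to[0,\infty)$. Put $|u|_0=0$ and

$$|u|_l=\max_{1\le k\le l}\big(\|u(k)-u^0\|+k^\gamma\|\delta u(k)\|\big).$$

**Definition 2.7.** A *run* with gain $b>0$ and length $K\le\infty$ consists of sequences $u(k),y(k)$, $0\le k\le K$, and integers $0\le a_i\le\tau$ with the following properties.

(R1) For $k\le a_i$, $u_i(k)=u_i^0$. For $k>a_i$, $s_i(k):=-bDu_i(k)-y_i(k-1)\in A_i(u_i(k))$.

(R2) If $|u|_l\le R$, then $\|y(l)-G(u(l))\|\le E(R)(l+1)^{-\gamma}$.

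**Lemma 2.8.** (a) There is $b^*$ such that every run with gain $b\ge b^*$ satisfies $|u|_l\le b$ for all $l$.

(b) Every infinite run with $\sup_l|u|_l<\infty$, whatever its gain, satisfies

$$u(k)\to u^\dagger=\operatorname{proj}_Zu^0,\qquad k^\alpha\big(s(k)+G(u(k))\big)\to c_\alpha b\,(u^0-u^\dagger).\tag{10}$$

*Proof.* Define $e_i(k)=G_i(u(k))-y_i(k-1)$ for $k>a_i$, and $e_i(k)=s_i^0+G_i(u(k))$ for $1\le k\le a_i$. By (R1),

$$Du(k)+b^{-1}(A+G)(u(k))\ni b^{-1}e(k).\tag{11}$$

(a) Let $r_0=\operatorname{dist}(u^0,Z)$ and $R_0=4C_0(r_0+1)$. On the closed ball of radius $R_0+1$ about $u^0$, let $L$ be a Lipschitz constant of $G$ and $H$ a bound for $\|G\|$. Set

$$C_3=E(R_0)+\tau(H+\|s^0\|),\qquad b^*=\max\{R_0,\,C_3,\,4C_0L\}.$$

For $b\ge b^*$ we prove $|u|_l\le R_0$ by induction. Suppose that $|u|_{l-1}\le R_0$. The vector $h=\sum_{j=1}^{l-1}\omega_j(u(l-j)-u^0)$ has norm at most $R_0$. For $l>a_i$,

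$$u_i(l)-u_i^0=h_i-b^{-1}\big(y_i(l-1)+s_i(l)\big).$$

Take the inner product with $u_i(l)-u_i^0$ and use the monotonicity of $A_i$. This gives

$$\|u_i(l)-u_i^0\|\le\|h_i-b^{-1}(y_i(l-1)+s_i^0)\|,$$

which holds trivially for $l\le a_i$ too. By (R2), $\|y(l-1)\|+\|s^0\|\le C_3$. So $\|u(l)-u^0\|\le R_0+1$, and $u(0),\dots,u(l)$ all lie in the ball.

Now (R2) at time $k-1$, together with $a_i\le\tau$, gives

$$k^\gamma\|e(k)\|\le C_3+Lk^\gamma\|\delta u(k)\|\le C_3+L|u|_l,\qquad 1\le k\le l.\tag{12}$$

Apply Lemma 2.5 to (11), with $m=k$ and with $m=1$. It follows that

$$|u|_l\le2C_0\Big(r_0+\frac{C_3+L|u|_l}{b}\Big)\le\frac{R_0}2+\frac{|u|_l}2.$$

Thus $|u|_l\le R_0\le b$.

(b) The estimate (12), with $\sup_l|u|_l$ in place of $R_0$, shows that $e(k)=O(k^{-\gamma})$. For $k>\tau$ one has $s(k)+G(u(k))=e(k)-bDu(k)$. Now apply Lemma 2.6 to (11). □

### 2.5. Problem setup

The consensus optimization problem is

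$$\min_{x\in\mathbb R^n}F(x)=\sum_{i=1}^Nf_i(x).\tag{13}$$

**Assumption 1.** Each $f_i$ is differentiable with a locally Lipschitz gradient. The sum $F$ is convex, with minimum value $F^*$ and a nonempty set $X^*$ of minimizers.

With $d=\sum_id_i$, the resource allocation problem is

$$\min\ g(x)=\sum_{i=1}^Ng_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^Nx_i=d.\tag{14}$$

**Assumption 2.** Each $g_i:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex. There is a KKT point, that is, a feasible $x$ and a $\lambda$ with $-\lambda\in\partial g_i(x_i)$ for all $i$.

The KKT points are the saddle points of the Lagrangian, so they form a product $Q^*\times\Lambda^*$ of optimal allocations and multipliers.

**Assumption 3.** The sequence of weighted digraphs is admissible.

No agent needs to know $N$, $B$ or $\eta$.

## 3. MAIN RESULTS

### 3.1. Distributed consensus optimization problem

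Agent $i$ holds a fractional state $u_i$, an estimate $x_i$ of a minimizer, and an estimate $y_i$ of the mean gradient. With $\nabla f(x)=\mathrm{col}(\nabla f_1(x_1),\dots,\nabla f_N(x_N))$ and arbitrary $u_i(0)=u_i^0=x_i^0$, the algorithm is

$${}^{\rm C}_{a_i}\nabla^\alpha_ku_i(k)=-\frac{y_i(k-1)}{b_i},\qquad x_i(k)=\mathcal P_i[u](k),\qquad y_i(k)=\mathcal P_i[\nabla f(x)](k).\tag{15}$$

By (2), these equations are evaluated explicitly from left to right.

The gain $b_i$ starts at any integer power of two, and the lower terminal $a_i$ starts at $0$. To *restart at time $t$* means to set $a_i=t$, erase the history, and reset the time-$t$ values of $u_i$ and of the tracker variables to their initial values. At step $k$, agent $i$ applies the following adaptive law.

(S1) It sends $b_i$ and its tracker variables of time $k-1$ to its out-neighbors.

(S2) If it receives a larger gain, it adopts the largest one and restarts at time $k-1$.

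(S3) It evaluates (15), omitting from (1) all messages that carry a gain below $b_i$. If it has restarted in (S2), it gives its own variables the weight $1$ in place of $w_{ii}(k)$.

(S4) It doubles $b_i$ and restarts at time $k$ if it fails the test

$$\|u_i(k)-u_i^0\|+(k-a_i)^\gamma\|\delta u_i(k)\|\le b_i.\tag{16}$$

The numbers $v_i$ stay positive, so the algorithm is always well defined.

**Theorem 3.1.** Under Assumptions 1 and 3, for any initial values, only finitely many restarts occur. Afterwards all agents have the same gain

$$b\le\max\{b_1(0),\dots,b_N(0),2b^*\},$$

where $b^*$ depends only on the costs, $x^0$, $\alpha$, $\gamma$, $N$, $B$ and $\eta$.

*Proof.* Take $A=0$ and $G(u)=\Pi\nabla f(\Pi u)=\frac1N1_N\otimes\nabla F(\bar u)$. This map is the gradient of the convex function $u\mapsto F(\bar u)$. It is monotone and locally Lipschitz, and $Z=\{u:\bar u\in X^*\}$.

The first step is to show that each period of constant maximal gain is a run. Let $b$ be a value taken by $\max_ib_i$, and shift time so that it is first taken at time $0$. Let $K\le\infty$ be the step at which the maximum next increases, and read the variables of that step before (S4). All gains are powers of two. So the increase occurs only if an agent with gain $b$ fails (16), and the new maximum is $2b$.

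An agent starts or restarts when it acquires the gain $b$, and it does not restart again within the period. Let $a_i$ be the time of this restart, with $a_i=K$ if there is none. The gain $b$ reaches a new agent every $B$ steps, so $a_i\le\tau$. For $0\le k\le a_i$, redefine the variables of agent $i$ to be its initial values. Then $\delta u_i(k)=0$ for $k\le a_i$, and (15) gives (R1).

The redefined trackers obey (1) with column $j$ of $W(k)$ replaced by the $j$th unit vector whenever agent $j$ begins step $k$ with a gain below $b$. For an agent that has gain $b$ in (S3), this is exactly the rule (S3). Any other agent has received no message with gain $b$. Its modified row is then a unit vector and its redefined inputs are constant, so its variables remain at their initial values. Columns are replaced only for $k\le\tau$, so Lemma 2.4 applies.

To verify (R2), suppose that $|u|_l\le R$. Below, $C$ depends on $R$ and the data listed in the theorem, but not on $b$ or $l$. By Lemma 2.4,

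$$\|x(k)-\Pi u(k)\|\le C(k+1)^{-\gamma},\qquad 0\le k\le l.\tag{17}$$

Hence $x(k)$ stays in a fixed ball and $\|\delta x(k)\|\le Ck^{-\gamma}$. Since $\nabla f$ is Lipschitz on bounded sets, the increments of $\nabla f(x(k))$ are at most $Ck^{-\gamma}$. Lemma 2.4 then gives

$$\|y(l)-\Pi\nabla f(x(l))\|\le C(l+1)^{-\gamma}.$$

Together with (17), this proves (R2) with one function $E$ for all periods.

Finally, let $b\ge b^*$, with $b^*$ from Lemma 2.8(a). For an agent with gain $b$, the left side of (16) is at most $|u|_k\le b$. So the period never ends. The maximal gain therefore obeys the stated bound, and its last value spreads to all agents. Every restart at least doubles the gain of the agent concerned, so there are finitely many. □

The following theorem is the main result.

**Theorem 3.2.** Under Assumptions 1 and 3, let $b$ be the final gain and $x^\dagger=\operatorname{proj}_{X^*}\bar x^0$. For all agents $i,j$, one has $x_i(k)\to x^\dagger$, $\|x_i(k)-x_j(k)\|=O(k^{-\gamma})$, and

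$$\lim_{k\to\infty}\frac{\nabla F(x_i(k))}{\mathcal F_{\alpha,1}\big(-\frac1{Nb},k,0\big)}=\bar x^0-x^\dagger.\tag{18}$$

Equivalently, $k^\alpha\nabla F(x_i(k))\to c_\alpha Nb\,(\bar x^0-x^\dagger)$.

*Proof.* The last period in the proof of Theorem 3.1 is an infinite run, and its time shift does not affect the claims. In this run (16) holds for all $k>a_i$. Since $k\le(\tau+1)(k-a_i)$, it follows that $\sup_l|u|_l\le N(\tau+1)b$. Thus Lemma 2.8(b) applies, even if $b<b^*$.

The projection of $u^0$ onto $Z=\{u:\bar u\in X^*\}$ is $u^0+1_N\otimes(x^\dagger-\bar x^0)$. So (10) reads

$$\bar u(k)\to x^\dagger,\qquad \frac{k^\alpha}N\nabla F(\bar u(k))\to c_\alpha b\,(\bar x^0-x^\dagger).$$

By (17), $x_i(k)-\bar u(k)=O(k^{-\gamma})$. As $\nabla F$ is locally Lipschitz and $\gamma>\alpha$, one may replace $\bar u(k)$ by $x_i(k)$. Now (9) gives (18). □

**Corollary 3.3.** Under Assumptions 1 and 3, the following hold for every agent $i$.

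1. $F(x_i(k))-F^*=o(k^{-\alpha})$.
2. If $F(x)-F^*\ge c\operatorname{dist}(x,X^*)^p$ near $x^\dagger$, with $c>0$ and $p\ge2$, then $\operatorname{dist}(x_i(k),X^*)=O(k^{-\alpha/(p-1)})$.
3. If $F$ is twice differentiable at $x^\dagger$ with a positive definite Hessian, then
$$k^\alpha\big(x_i(k)-x^\dagger\big)\to c_\alpha Nb\,[\nabla^2F(x^\dagger)]^{-1}(\bar x^0-x^\dagger).$$

*Proof.* Convexity gives $F(x)-F^*\le\|\nabla F(x)\|\operatorname{dist}(x,X^*)$, which yields 1 and 2. Statement 3 follows from $\nabla F(x)=\nabla^2F(x^\dagger)(x-x^\dagger)+o(\|x-x^\dagger\|)$. □

**Remark 1.** Assumption 3 includes every digraph allowed in [15]. Given balanced edge weights $\hat w_{ij}$, let $\Delta_j$ be the weighted in-degree of agent $j$, which equals its weighted out-degree. Take $w_{ij}=\hat w_{ij}/(1+\Delta_j)$ for $i\ne j$ and $w_{jj}=1/(1+\Delta_j)$. On an unbalanced digraph, it suffices that each agent knows its current out-degree.

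Assumption 1 drops strict convexity but adds local Lipschitz continuity of the gradients, which holds for all $C^2$ costs. Corollary 3.5 removes this addition when the local costs are convex.

**Remark 2.** The exponent $\alpha$ cannot be improved for Caputo dynamics; compare [3]. If $u(k)\to u^\infty$, then Lemma 2.3, applied to $\langle u^\infty-u(0),u(k)\rangle$, gives

$$\limsup_{k\to\infty}k^\alpha\|Du(k)\|\ge c_\alpha\|u^\infty-u(0)\|.$$

So if $\|Du\|$ is at most a constant times the distance to an equilibrium $u^\infty\ne u(0)$, that distance cannot be $o(k^{-\alpha})$.

Lemma 2.3 also explains the choice of (S4). A gain whose Caputo difference is $o(k^{-\alpha})$ returns to its initial value. The adaptive law of [15] is quadratic in the disagreement, so it loses its adaptation whenever the disagreement is $o(k^{-\alpha/2})$.

### 3.2. Distributed resource allocation problem

Let $u_i=(x_i,\mu_i)$ and $\mathbf d=\mathrm{col}(d_1,\dots,d_N)$. Choose any $\mu_i^0$ and any $x_i^0$ with $\partial g_i(x_i^0)\ne\emptyset$. In (S1)–(S4), replace (15) by

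$$\begin{aligned}{}^{\rm C}_{a_i}\nabla^\alpha_kx_i(k)&\in-b_i^{-1}\big(\partial g_i(x_i(k))+\lambda_i(k-1)\big),&\lambda_i&=\mathcal P_i[\mu],\\ {}^{\rm C}_{a_i}\nabla^\alpha_k\mu_i(k)&=-b_i^{-1}z_i(k-1),&z_i&=\mathcal P_i[\mathbf d-x].\end{aligned}\tag{19}$$

The inclusion is one proximal step of $g_i/b_i$, which agent $i$ performs alone. Let $s_i(k)\in\partial g_i(x_i(k))$ now denote the subgradient that it selects.

**Theorem 3.4.** Under Assumptions 2 and 3, algorithm (19) restarts finitely often and reaches a common gain $b$. Moreover, $x(k)\to x^\dagger=\operatorname{proj}_{Q^*}x^0$ and $\lambda_i(k)\to\lambda^\dagger=\operatorname{proj}_{\Lambda^*}\bar\mu^0$, and for all $i,j$,

$$\begin{aligned}k^\alpha\big(s_i(k)+\lambda_j(k)\big)&\to c_\alpha b\,(x_i^0-x_i^\dagger),\\ k^\alpha\Big(d-\sum_ix_i(k)\Big)&\to c_\alpha Nb\,(\bar\mu^0-\lambda^\dagger).\end{aligned}\tag{20}$$

Also $|g(x(k))-g(x^\dagger)|=O(k^{-\alpha})$. If all $g_i$ are strongly convex and at least one has a locally Lipschitz gradient, then $\|x(k)-x^\dagger\|+\|\lambda_i(k)-\lambda^\dagger\|=O(k^{-\alpha})$.

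*Proof.* Take

$$A_i(x_i,\mu_i)=\partial g_i(x_i)\times\{0\},\qquad G(x,\mu)=\big(\Pi\mu,\Pi(\mathbf d-x)\big),\qquad y_i=(\lambda_i,z_i).$$

The map $G$ is affine with a skew-symmetric linear part, so it is monotone and Lipschitz. The zero set of $A+G$ is $Q^*\times\{\mu:\bar\mu\in\Lambda^*\}$.

The derivation of (R1) and of the modified trackers in Theorem 3.1 uses only (S1)–(S4) and the fact that the tracker inputs of an agent are constant while its variables are. It therefore applies to (19). Property (R2) is Lemma 2.4 for the inputs $\mu$ and $\mathbf d-x$. As before, Lemma 2.8(a) shows that the gains settle, and (16) bounds $|u|_l$ in the last run. Lemma 2.8(b) and the estimate $\lambda_j-\bar\mu=O(k^{-\gamma})$ then give the limits and (20).

Omit the argument $k$ and put $r=d-\sum_ix_i$. The subgradient inequalities at $x^\dagger$ and at $x$ give

$$\langle\lambda^\dagger,r\rangle\le g(x)-g(x^\dagger)\le\sum_i\langle s_i+\bar\mu,x_i-x_i^\dagger\rangle+\langle\bar\mu,r\rangle.$$

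Both bounds are $O(k^{-\alpha})$ by (20).

Finally, if the $g_i$ are $m$-strongly convex, then

$$\begin{aligned}m\|x-x^\dagger\|^2&\le\sum_i\langle s_i+\bar\mu,x_i-x_i^\dagger\rangle+\langle\bar\mu-\lambda^\dagger,r\rangle\\&\le Ck^{-\alpha}\big(\|x-x^\dagger\|+\|\bar\mu-\lambda^\dagger\|\big).\end{aligned}$$

If $\nabla g_j$ is locally Lipschitz, then $\lambda^\dagger=-\nabla g_j(x_j^\dagger)$ and (20) give $\|\bar\mu-\lambda^\dagger\|\le C(k^{-\alpha}+\|x-x^\dagger\|)$. These two inequalities imply the last claim. □

**Remark 3.** Theorem 3.4 of [15] assumes that, for some $m>0$ and all $x,x'$,

$$\langle x-x',\mathcal L(\nabla g(x)-\nabla g(x'))\rangle\ge m\langle x-x',\mathcal L(x-x')\rangle,$$

where $\mathcal L$ is the Laplacian of an undirected spanning tree, acting blockwise. Varying one block shows that each $g_i$ is strongly convex, so its gradient is continuous. Now put $x=x'+1_N\otimes h+t\zeta$ with arbitrary $\zeta$, divide by $|t|$, and let $t\to0$ from both sides. It follows that $\nabla g_i(x_i'+h)-\nabla g_i(x_i')$ is the same for all $i$, and hence independent of $x_i'$. So the $g_i$ are quadratics with a common positive definite Hessian. This case is contained in the last statement of Theorem 3.4.

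The same construction solves (13) without smoothness when the local costs are convex. Let $u_i=(x_i,\nu_i,\mu_i)$ have arbitrary initial values, and use (S1)–(S4) with

$$\begin{aligned}{}^{\rm C}_{a_i}\nabla_k^\alpha u_i(k)&\in-b_i^{-1}\big(\partial f_i(x_i(k))\times\{0\}\times\{0\}+y_i(k-1)\big),\\ y_i&=\big(\nu_i,\ \mathcal P_i[\mu]-x_i,\ -\mathcal P_i[\nu]\big).\end{aligned}\tag{21}$$

**Corollary 3.5.** Let each $f_i:\mathbb R^n\to\mathbb R$ be convex, let $F$ have a minimizer, and let Assumption 3 hold. Then (21) restarts finitely often, and all $x_i(k)$ converge to a common minimizer $x^*$. Both $\|x_i(k)-x_j(k)\|$ and $F(x_i(k))-F^*$ are $O(k^{-\alpha})$.

*Proof.* Take $A_i=\partial f_i\times\{0\}\times\{0\}$ and the skew-symmetric linear map $G(u)=(\nu,\Pi\mu-x,-\Pi\nu)$. The zeros of $A+G$ are given by $x_i=\bar\mu$, $-\nu_i\in\partial f_i(\bar\mu)$ and $\sum_i\nu_i=0$. Since $\partial F=\sum_i\partial f_i$, zeros exist, and each has $\bar\mu$ optimal.

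Lemma 2.4 gives (R2), so the argument of Theorem 3.4 applies. Thus $u(k)$ converges to a zero. By (10), the selected subgradients $s_i$ are bounded, and $x_i-\bar\mu$ and $\sum_is_i$ are $O(k^{-\alpha})$. Hence

$$\sum_if_i(x_i)-F^*\le\Big\langle\sum_is_i,\bar\mu-x^*\Big\rangle+\sum_i\langle s_i,x_i-\bar\mu\rangle=O(k^{-\alpha}).$$

Real-valued convex functions are locally Lipschitz, which gives the bound on $F(x_i(k))-F^*$. □

## 4. EXAMPLES

Both examples are analytic.

### 4.1. Consensus optimization with a flat cost

**Example 4.1.** Let $n=1$ and $f_i=\varphi$ for all $i$, where $\varphi'(x)=\operatorname{sgn}(x)e^{-1/|x|}$ and $\varphi'(0)=0$. This function is smooth and strictly convex with minimizer $0$, so the cost assumptions of [15, Theorem 3.2] hold.

Start algorithm (21)–(22) of [15] from $x_i(0)=1$ and $y_i(0)=0$. It has a solution with $y_i=0$, constant coupling gains and $x_i=x$, where $Dx(k)=-\gamma_1\varphi'(x(k))$ and $\gamma_1>0$ is its step parameter. Lemma 2.6 gives $\gamma_1k^\alpha\varphi'(x(k))\to c_\alpha$, and therefore

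$$x(k)\sim\frac1{\alpha\ln k}.$$

By (9), this is slower than every power of a Mittag–Leffler function. So the distance bound stated in [15, Theorem 3.2] needs an additional growth hypothesis, while (18) holds for this cost without one.

### 4.2. Resource allocation without strict convexity

**Example 4.2.** In (19), let $n=1$, $g_i=0$ and $d_i=0$. Use doubly stochastic weights and identical nonzero initial states. With $\alpha=1$ and a fixed gain $b$, every agent follows

$$x(k)=x(k-1)-\mu(k-1)/b,\qquad \mu(k)=\mu(k-1)+x(k-1)/b.$$

Each step multiplies $\|(x,\mu)\|$ by $\sqrt{1+b^{-2}}$, so the recursion diverges for every $b$. For every $\alpha\in(0,1)$, Theorem 3.4 shows that the gain settles and the iterates converge. Here the fractional memory is what makes the explicit recursion stable.

## 5. CONCLUSIONS

Explicit adaptive fractional algorithms have been given for admissible time-varying digraphs, with no need for weight balance or a spanning tree. For a convex sum of locally smooth costs with a minimizer, and for convex resource allocation with a KKT point, the limit and the leading $k^{-\alpha}$ term of the optimality residual have been determined.

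Three limitations remain. The rate is polynomial, as Remark 2 shows it must be, so tuned integer-order methods such as [14] are asymptotically faster on smooth strongly convex problems. Each agent stores its history since its last restart. The number of restarts is bounded, but the time of the last one is not estimated. Truncated memory and persistent gradient noise are natural subjects for further work.

## REFERENCES

[1] H. H. Bauschke and P. L. Combettes: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Second edition. Springer, Cham 2017.

[2] X. Chen, I. Kuruzov, and G. Scutari: A line-search-free method for adaptive decentralized optimization. arXiv:2605.00711 (2026).

[3] N. D. Cong, H. T. Tuan, and H. Trinh: On asymptotic properties of solutions to fractional differential equations. J. Math. Anal. Appl. *484* (2020), 123759.

[4] P. Constantin and V. Vicol: Nonlinear maximum principles for dissipative linear nonlocal operators and applications. Geom. Funct. Anal. *22* (2012), 1289–1321.

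[5] P. Di Lorenzo and G. Scutari: NEXT: In-network nonconvex optimization. IEEE Trans. Signal Inform. Process. Networks *2* (2016), 120–136.

[6] M. Fu and B. R. Barmish: Adaptive stabilization of linear systems via switching control. IEEE Trans. Automat. Control *31* (1986), 1097–1103.

[7] B. Halpern: Fixed points of nonexpanding maps. Bull. Amer. Math. Soc. *73* (1967), 957–961.

[8] X. L. Hong, Y. H. Wei, S. Y. Zhou, and D. D. Yue: Nabla fractional distributed optimization algorithms over undirected/directed graphs. J. Franklin Inst. *361* (2024), 1436–1454.

[9] Y.-U. Kim and H.-S. Ahn: Distributed optimization with coupled constraints over time-varying digraph. arXiv:2604.10422 (2026).

[10] A. Kiselev, F. Nazarov, and A. Volberg: Global well-posedness for the critical 2D dissipative quasi-geostrophic equation. Invent. Math. *167* (2007), 445–453.

[11] S. Liang, L. Y. Wang, and G. Yin: Fractional differential equation approach for convex optimization with convergence rate analysis. Optim. Lett. *14* (2020), 145–155.

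[12] A. Lixandru, M. van Gerven, and S. Pequito: Fractional order distributed optimization. arXiv:2412.02546 (2024).

[13] A. Nedić and A. Olshevsky: Distributed optimization over time-varying directed graphs. IEEE Trans. Automat. Control *60* (2015), 601–615.

[14] A. Nedić, A. Olshevsky, and W. Shi: Achieving geometric convergence for distributed optimization over time-varying graphs. SIAM J. Optim. *27* (2017), 2597–2633.

[15] H. Peng, Y. Wei, S. Zhou, and D. Yue: Adaptive fractional distributed optimization algorithm with directed spanning trees. Kybernetika *61* (2025), 3, 377–403.

[16] D. Wang and M. Stynes: Optimal long-time decay rate of solutions of complete monotonicity-preserving schemes for nonlinear time-fractional evolutionary equations. arXiv:2204.04673 (2022).

[17] Y. H. Wei, L. L. Zhao, X. Zhao, and J. D. Cao: Fractional difference inequalities for possible Lyapunov functions: A review. Fract. Calc. Appl. Anal. (2024).

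[18] D. D. Yue, S. Baldi, J. D. Cao, and B. De Schutter: Distributed adaptive optimization with weight-balancing. IEEE Trans. Automat. Control *67* (2022), 2068–2075.

[19] J. Zhang, Y. Hao, L. Liu, and H. Ji: Fully distributed continuous-time algorithm for nonconvex optimization over unbalanced directed networks. arXiv:2211.16977 (2022).

[20] S. Y. Zhou, Y. H. Wei, S. Liang, and J. Cao: A gradient tracking protocol for optimization over nabla fractional multi-agent systems. IEEE Trans. Signal Inform. Process. Networks *10* (2024), 500–512.
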